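\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\as}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}_n}

\title{A Short Proof of Auxiliary Network-Enabled Resilience of Islanded AC Microgrids under Bounded Dynamic Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the frequency resilience theorem of Vaishnav, Jain, and Sharma for an islanded AC microgrid coupled to an auxiliary layer with gain $\beta$. The communication graph is undirected and connected, and the attack is bounded and generated by dynamics $\dot d=f(d,\omega)$. One elementary estimate, applied to the state and then to its derivative, shows that the ultimate frequency error is $O(1/\beta)$ whenever $f$ is locally bounded. For continuous $f$, a third application recovers the explicit bound of the original paper for all sufficiently large $\beta$. No $\mathcal L_2$-gain hypothesis is used, and the same proof covers active power-sharing. The original statement can also be read as covering every bounded injection, dynamic or not. That reading is shown to be false: one saturated memoryless attack defeats every gain, from almost every initial state.
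\end{abstract}

\begin{IEEEkeywords}
AC microgrids, auxiliary layer, false data injection, resilient control, ultimate bounds.
\end{IEEEkeywords}

\section{Introduction}\label{sec_intro}
The distributed generators (DGs) of an islanded microgrid restore their frequency by exchanging measurements, and an attacker can add false data to these messages. Gusrialdi, Qu, and Simaan \cite{gusrialdi2018} protected cooperative systems against such injections by coupling them to a hidden virtual network. Their attacks are bounded and generated by systems of finite $\mathcal L_2$-gain, and their Lyapunov function includes the state of the attacker. The design was later developed for general digraphs \cite{iqbal2022} and for event-triggered communication \cite{purohit2025}.

Vaishnav, Jain, and Sharma \cite{vaishnav2024} applied this design to microgrids, and sought an analysis that needs no Lyapunov function for the attacker. Their main result \cite[Theorem~1]{vaishnav2024} states that a sufficiently large coupling gain $\beta$ makes the ultimate frequency error small. Its proof finds the spectrum of a Kronecker product, replaces the attack by a constant vector through a comparison lemma, inverts a block matrix, and computes the norm of a second Kronecker product. The replacement step has a gap. The constant vector is taken to obey the same bound as the attack, whereas the comparison lemma \cite[Lemma~2]{vaishnav2024} says nothing about its size.

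Our proof uses none of these four steps. The closed loop is one complex equation whose damping does not depend on $\beta$. Hence the state and its derivative have ultimate bounds that are free of $\beta$. In the equation itself, the state is multiplied by a matrix of size $\beta$, so the state must be of size $1/\beta$.

The ingredients are classical. The cancellation of the inter-layer coupling in a quadratic norm underlies \cite{gusrialdi2018} and is explicit in \cite{purohit2025}. That fast oscillation attenuates a forcing with bounded derivative is a standard fact of averaging theory. In particular, Cyranka and Zgliczy\'nski \cite{cyranka2014} combine a priori bounds with integration by parts to prove it for dissipative equations, and differentiating the equation plays the same role here. Subtracting a quasi-steady state, which we do to obtain the explicit constant, comes from singular perturbation theory \cite[Ch.~11]{khalil2002}. With these tools, the paper makes the following contributions:
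\begin{enumerate}
\item[i)] We prove the frequency theorem for bounded attacks generated by dynamics, which is the class announced in the introduction of \cite{vaishnav2024}. The vector field of the attacker need only be locally bounded. If it is continuous, we also obtain the explicit bound of \cite{vaishnav2024} for all large $\beta$.
\item[ii)] Under the same hypotheses, we obtain the power-sharing theorem \cite[Theorem~2]{vaishnav2024} with no separate analysis.
\item[iii)] We show that the frequency theorem fails for a bounded memoryless attack. Thus no proof can rest on the amplitude bound alone.
\end{enumerate}

Section~\ref{sec_system} states the model and the problem. Sections~\ref{sec_freq} and~\ref{sec_power} treat frequency and power, Section~\ref{sec_limit} gives the counterexample, and Section~\ref{sec_concl} concludes.

\subsection{Notations and Mathematical Preliminaries}
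We write $j_c=\sqrt{-1}$, $\one=[1,\ldots,1]^T$, and $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. The ultimate size of a signal is
\[
\as{x}=\limsup_{t\to\infty}\|x(t)\|.
\]
Solutions of differential equations are locally absolutely continuous on $[0,\infty)$ and satisfy the equations almost everywhere.

Let $L$ be the Laplacian of an undirected, unweighted, connected graph on $n\ge2$ nodes. Put $\ell=\lambda_{\max}(L)=\|L\|$, and let $\lambda_2>0$ be the second smallest eigenvalue of $L$. Let $G={\rm diag}\{g_1,\ldots,g_n\}$, where the pinning gains $g_i\in\{0,1\}$ are not all zero, and set
\[
M=L+G,\qquad \mu=\lambda_{\min}(M).
\]
The form $x^TMx=\sum_{\text{edges }\{i,k\}}(x_i-x_k)^2+\sum_i g_ix_i^2$ vanishes only at $x=0$, so $\mu>0$. For a gain $\beta>0$, put $c=1+j_c\beta$. Then $|c|=\sqrt{1+\beta^2}$ and $\|(cM)^{-1}\|=1/(\mu|c|)$. We need one standard estimate.

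\begin{lem}\label{lem}
If $\dot x=-cMx+p(t)$ in $\mathbb C^n$, then $\as{x}\le\as{p}/\mu$.
\end{lem}

\begin{proof}
In an orthonormal eigenbasis of $M$, one sees that $\|{\rm e}^{-cMt}\|={\rm e}^{-\mu t}$ for $t\ge0$. For $t\ge T$, variation of constants gives
\begin{equation}\label{voc}
\|x(t)\|\le{\rm e}^{-\mu(t-T)}\|x(T)\|+\frac1\mu\sup_{T\le s\le t}\|p(s)\|.
\end{equation}
Let $t\to\infty$ and then $T\to\infty$.
\end{proof}

\section{System Description and Problem Statement}\label{sec_system}

\subsection{System Description}
Let $\omega\in\mathbb R^n$ collect the DG frequencies, let $\omega^*$ be their reference, and let $z\in\mathbb R^n$ be the auxiliary state. Under an injection $d_\omega\in\mathbb R^n$, the frequency loop of \cite{vaishnav2024}, whose matrix $A$ is our $-M$, reads
\begin{subequations}\label{freq}
\begin{align}
\dot\omega&=-M\omega-\beta Mz+\omega^*G\one+Ld_\omega,\\
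\dot z&=-Mz+\beta M\omega-\beta\omega^*G\one.
\end{align}
\end{subequations}
Let $m_PP$ be the vector of active powers $P_i$ weighted by the droop coefficients $m_{P_i}>0$. The power loop has its own auxiliary state and reads
\begin{subequations}\label{power}
\begin{align}
m_P\dot P&=-L(m_PP)+\beta Lz+Ld_P,\\
\dot z&=-Lz-\beta L(m_PP).
\end{align}
\end{subequations}

\begin{assumption}\label{ass}
There are constants $\bar D_\omega,\bar D_P>0$, independent of $\beta$, with $\|d_\omega(t)\|\le\bar D_\omega$ and $\|d_P(t)\|\le\bar D_P$ for all $t\ge0$ along the solutions considered.
\end{assumption}

We call an attack \emph{dynamic} if it obeys
\begin{equation}\label{attack}
\dot d_\omega=f_\omega(d_\omega,\omega),\quad\text{respectively}\quad \dot d_P=f_P(d_P,P),
\end{equation}
where the vector field is independent of $\beta$ and locally bounded, that is, bounded on bounded sets. The amplitude bounds and the model \eqref{attack} are those of \cite[Assumption~1]{vaishnav2024}. That assumption leaves the regularity of the vector fields unstated. It also requires \eqref{attack} to have finite $\mathcal L_2$-gain, which we do not need.

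\subsection{Problem Statement}
With $\Delta_P=\frac1n\sum_im_{P_i}P_i(0)$, define the errors
\[
e_\omega=\omega-\omega^*\one,\qquad e_P=m_PP-\Delta_P\one.
\]
The tolerances given in \cite{vaishnav2024} are
\begin{equation}\label{eps}
\epsilon_\omega=\frac{\ell\bar D_\omega}{\mu\sqrt{1+\beta^2}},\qquad
\epsilon_P=\frac{\ell\bar D_P}{\lambda_2\sqrt{1+\beta^2}}.
\end{equation}
Under Assumption~\ref{ass}, we address three problems.
\begin{itemize}
\item[{\bf (P1)}] For a dynamic attack, show that $\as{e_\omega}\to0$ as $\beta\to\infty$, and that $\as{e_\omega}\le\epsilon_\omega$ for large $\beta$ if $f_\omega$ is continuous.
\item[{\bf (P2)}] Do the same for $e_P$ and $\epsilon_P$.
\item[{\bf (P3)}] Decide whether (P1) extends to all bounded attacks.
\end{itemize}

\section{Attack Resilient Frequency Control}\label{sec_freq}
Here and in Section~\ref{sec_limit}, we drop the subscript $\omega$ from $e_\omega$, $d_\omega$, $f_\omega$, and $\bar D_\omega$. Since $M\one=G\one$, system \eqref{freq} is
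\begin{equation}\label{real}
\dot e=-Me-\beta Mz+Ld,\qquad \dot z=\beta Me-Mz.
\end{equation}
In the variable $w=e-j_cz$, it becomes
\begin{equation}\label{complex}
\dot w=-cMw+Ld.
\end{equation}
Without an attack, Lemma~\ref{lem} gives $w\to0$. The next theorem treats the attacked loop and solves {\bf (P1)}.

\begin{thm}[Frequency restoration under attack]\label{thm_freq}
Consider \eqref{freq} under Assumption~\ref{ass}.
\begin{enumerate}
\item[(a)] For every $\beta>0$, one has $\as{e}\le\ell\bar D/\mu$.
\item[(b)] If the attack is dynamic, then for every $\beta>0$,
\begin{equation}\label{main}
\as{e}\le\frac{\ell\,(\bar D+F/\mu)}{\mu\sqrt{1+\beta^2}},
\end{equation}
where $F$ is the supremum of $\|f\|$ on the compact set
\[
S=\{(d,\omega):\|d\|\le\bar D,\ \|\omega-\omega^*\one\|\le1+\ell\bar D/\mu\}.
\]
\item[(c)] If the attack is dynamic and $f$ is continuous, there is a $\beta_0$ such that $\as{e}\le\epsilon_\omega$ for all $\beta\ge\beta_0$.
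\end{enumerate}
The constants $F$ and $\beta_0$ depend on $f$, but not on $\beta$ or on the initial state.
\end{thm}

Part (b) is the assertion of \cite[Theorem~1]{vaishnav2024} for dynamic attacks: a large gain makes the ultimate error as small as desired.

\begin{proof}[Proof of Theorem~\ref{thm_freq}(a) and (b)]
Lemma~\ref{lem}, applied to \eqref{complex}, gives
\begin{equation}\label{first}
\as{e}\le\as{w}\le\ell\bar D/\mu,
\end{equation}
which is (a). Thus $(d,\omega)$ eventually stays in $S$. For a dynamic attack, differentiating \eqref{complex} gives $\ddot w=-cM\dot w+Lf(d,\omega)$. By Lemma~\ref{lem} again,
\begin{equation}\label{second}
\as{\dot w}\le\ell F/\mu.
\end{equation}
Now solve \eqref{complex} for the state:
\begin{equation}\label{solve}
w=(cM)^{-1}(Ld-\dot w).
\end{equation}
Hence $\as{e}\le\as{w}\le(\ell\bar D+\ell F/\mu)/(\mu|c|)$, which is \eqref{main}.
\end{proof}

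To reach the particular constant in \eqref{eps}, we use the lemma once more to improve \eqref{second}.

\begin{proof}[Proof of Theorem~\ref{thm_freq}(c)]
Given $\eta>0$, use the Weierstrass approximation theorem to choose a polynomial map $h$ with $\|f-h\|\le\eta$ on $S$. Put $q(t)=h(d(t),\omega(t))$. We have $\as{\dot d}\le F$, and $\as{\dot\omega}\le\ell F/\mu$ by \eqref{second}. By the chain rule, $\as{q}+\as{\dot q}/\mu\le K$ for a constant $K$ independent of $\beta$ and of the initial state. The signal $y=\dot w-(cM)^{-1}Lq$ satisfies
\[
\dot y=-cMy+L(\dot d-q)-(cM)^{-1}L\dot q,
\]
and $\as{\dot d-q}\le\eta$. Lemma~\ref{lem} therefore gives
\begin{equation}\label{third}
\as{\dot w}\le\as{y}+\frac{\ell\as{q}}{\mu|c|}\le\frac{\ell}{\mu}\Big(\eta+\frac{K}{|c|}\Big).
\end{equation}
Take real parts in \eqref{solve}, using ${\rm Re}(1/c)=1/|c|^2$:
\begin{equation}\label{refined}
\as{e}\le\frac{\ell\bar D}{\mu|c|^2}+\frac{\as{\dot w}}{\mu|c|}
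\le\frac{\ell}{\mu|c|}\Big[\frac{\eta}{\mu}+\frac{\bar D+K/\mu}{|c|}\Big].
\end{equation}
With $\eta=\mu\bar D/2$, the bracket is at most $\bar D$ for all $\beta\ge\beta_0=2+2K/(\mu\bar D)$.
\end{proof}

The following remarks record by-products of the proof.

\begin{remark}[Other attacks and a faster rate]
The proof of (b) uses \eqref{attack} only to bound $\dot d$. Hence \eqref{main} also holds for any signal $d(t)$ that is bounded by $\bar D$ and has Lipschitz constant $F$. If a dynamic attack has $f$ of class $C^1$, one may take $h=f$ and $\eta=0$ in \eqref{refined}, which gives $\as{e}=O(1/\beta^2)$.
\end{remark}

\begin{remark}[The auxiliary state]
In \cite{vaishnav2024}, the bound $\epsilon_\omega$ is written for the pair $(e,z)$. This also holds in case (c), for a possibly larger $\beta_0$. By the Perron--Frobenius theorem, applied to $nI-M$, the $\mu$-eigenspace of $M$ is spanned by a positive vector. It therefore meets the range $\one^\perp$ of $L$ only at $0$, so $\|M^{-1}L\|<\ell/\mu$. By \eqref{solve}, $|c|\as{w}\le\|M^{-1}L\|\bar D+\as{\dot w}/\mu$. By \eqref{third}, this is below $\ell\bar D/\mu$ if $\eta$ is chosen small and then $\beta$ large.
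\end{remark}

\begin{remark}[Attacks bounded only for bounded frequencies]
Suppose that a dynamic attack is only known to satisfy $\|d(t)\|\le D(R)$ when $\|e\|\le R$ on $[0,t]$, with $D(R)$ independent of $\beta$. The stable linear frequency attack simulated in \cite{vaishnav2024} is of this kind. Put $R=\|w(0)\|+1$, and let $F_R$ bound $\|f\|$ for $\|d\|\le D(R)$ and $\|e\|\le R$. The signal $v=w-(cM)^{-1}Ld$ obeys $\dot v=-cMv-(cM)^{-1}L\dot d$. Up to the first time that $\|w\|=R$, inequality \eqref{voc} gives
\[
\|w(t)\|\le\|w(0)\|+\frac{\ell\,(2D(R)+F_R/\mu)}{\mu|c|}.
\]
For large $\beta$ the right side is below $R$, so there is no such time. Theorem~\ref{thm_freq} then applies with $\bar D=D(R)$. In this case the required gain depends on the initial state.
\end{remark}

\section{Attack Resilient Power Control}\label{sec_power}
The power loop has no leader, but it satisfies an equation of the form \eqref{complex} on the subspace of zero-sum vectors. This settles {\bf (P2)}.

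\begin{thm}[Power-sharing under attack]\label{thm_power}
Consider \eqref{power} under Assumption~\ref{ass}, with a dynamic attack. There is a constant $F_P$ such that, for every $\beta>0$,
\[
\as{e_P}\le\frac{\ell\,(\bar D_P+F_P/\lambda_2)}{\lambda_2\sqrt{1+\beta^2}}.
\]
If $f_P$ is continuous, there is also a $\beta_P$ such that $\as{e_P}\le\epsilon_P$ for all $\beta\ge\beta_P$. Both constants depend on $f_P$, and they depend on the initial state only through $\Delta_P$.
\end{thm}

\begin{proof}
Since $\one^TL=0$, the mean $\bar z$ of $z$ is constant and $\one^Te_P\equiv0$. Thus $w=e_P+j_c(z-\bar z\one)$ stays in $\one^\perp\subset\mathbb C^n$, and \eqref{power} gives $\dot w=-cLw+Ld_P$. This subspace is the range of $L$, and on it $L$ is positive definite with least eigenvalue $\lambda_2$. The proofs of Lemma~\ref{lem} and Theorem~\ref{thm_freq} now apply with $L|_{\one^\perp}$ and $\lambda_2$ in place of $M$ and $\mu$. The set $S$ becomes
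\[
\{(d_P,P):\|d_P\|\le\bar D_P,\ \|e_P\|\le1+\ell\bar D_P/\lambda_2\}.
\]
Because every $m_{P_i}$ is positive, this set is compact and $\|\dot P\|\le\|\dot w\|/\min_im_{P_i}$, as the chain rule in (c) requires.
\end{proof}

\section{Memoryless Attacks: Limits of the Auxiliary Layer}\label{sec_limit}
Taken literally, \cite[Assumption~1]{vaishnav2024} admits any bounded function $d(\omega,t)$, whether or not it is generated by \eqref{attack}. Theorem~\ref{thm_freq}(a) covers all such attacks, but its bound does not decrease with $\beta$. We now show that no bound tending to zero is possible, which answers {\bf (P3)} in the negative. Let
\begin{equation}\label{sat}
\sigma(e)=\frac{5\bar D\,e}{\max\{\bar D,\,5\|e\|\}}.
\end{equation}
This is the projection of $5e$ onto the ball of radius $\bar D$. It is Lipschitz, bounded by $\bar D$, and independent of $\beta$.

\begin{thm}[Failure under a memoryless attack]\label{thm_counter}
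Let $d=\sigma(e)$ in \eqref{freq}. For every $\beta>0$ and Lebesgue-almost every initial state, $\as{e}\ge\bar D/5$.
\end{thm}

\begin{proof}
Put $\xi=[e^T,z^T]^T$. Where $\|e\|\le\bar D/5$, system \eqref{real} is $\dot\xi=J(5)\xi$, with
\[
J(\kappa)=\begin{bmatrix}\kappa L-M&-\beta M\\ \beta M&-M\end{bmatrix}.
\]
Every node has a neighbor, so ${\rm tr}\,J(5)=3\,{\rm tr}\,L-2\,{\rm tr}\,G\ge n>0$. Hence $u^TJ(5)=su^T$ for some nonzero $u\in\mathbb C^{2n}$ and some $s$ with ${\rm Re}\,s>0$.

Suppose that $\as{e}<\bar D/5$. From some integer time $k$ on, the solution stays in the linear region, so $u^T\xi(t)={\rm e}^{s(t-k)}u^T\xi(k)$. By \eqref{first}, $\xi$ is bounded. Therefore $\xi(k)$ lies in the proper subspace $N=\{\xi\in\mathbb R^{2n}:u^T\xi=0\}$.

The closed-loop vector field is globally Lipschitz, and so is each map $\varphi_{-k}$ of its backward flow. Lipschitz self-maps of $\mathbb R^{2n}$ send null sets to null sets. Thus $\xi(0)$ belongs to the null set $\bigcup_{k\ge0}\varphi_{-k}(N)$.
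\end{proof}

In particular, almost every initial state has $\as{e}\ge\bar D/5$ for all integer gains at once. Letting the threshold on $\beta$ depend on the initial state therefore does not rescue the literal statement.

\begin{remark}[The threshold must depend on the attack]
Fix $\beta$ and consider the dynamic attack $\tau\dot d=\sigma(e)-d$, with $\tau>0$ and $\|d(0)\|\le\bar D$. It satisfies Assumption~\ref{ass}, and its $\mathcal L_2$-gain from $e$ is at most $5$. In the linear region, the closed-loop eigenvalues with ${\rm Re}\,s>0$ are the zeros of $\det[sI-J(5/(1+\tau s))]$ in that half-plane. As $\tau\to0$, this function converges there locally uniformly to $\det[sI-J(5)]$. By Rouch\'e's theorem, it has such a zero for small $\tau$. The preceding proof, carried out in $\mathbb R^{3n}$, then gives $\as{e}\ge\bar D/5$ for almost every admissible initial state. Hence $\beta_0$ in Theorem~\ref{thm_freq}(c) cannot be chosen from the network, the amplitude bound, and a bound on the $\mathcal L_2$-gain alone.
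\end{remark}

\section{Conclusion}\label{sec_concl}
For bounded attacks generated by locally bounded dynamics, the frequency theorem of \cite{vaishnav2024} follows from three steps: bound the state, bound its derivative by the same estimate, and solve the equation for the state. For continuous attack dynamics, one more use of the estimate gives the original constant for all large gains. The same argument handles power-sharing. The frequency theorem does not extend to all bounded injections, and the gain it requires depends on the dynamics of the attacker as well as on the amplitude of the attack.

\end{document}
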